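# Covering with Triangle-Rich Sets: A Short Proof via Trusses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Paul-Pena, Qian, Seshadhri, Huang, and Subbian introduced RTRExtractor, an algorithm that outputs disjoint *regularly triangle-rich* (RTR) sets covering a constant fraction of every RTR set in a graph. We give a short proof of this theorem, for the same algorithm and with explicit polynomial constants. Both guarantees follow from one elementary lemma on trusses, which are graphs in which every edge lies in many triangles. An output set is triangle-rich because it contains a truss. Few vertices are needed to account for the rest: the uncovered part of an RTR set contains no truss, so a constant fraction of the set is covered. We also show that the algorithm runs in linear time once the triangles are listed.

## 1 Introduction

Large sparse networks often contain many small dense regions, and it is usually more informative to find many of them than to find the densest one. Basu et al. [1] formalize this task using RTR sets. These are sets of constant triangle density whose vertex degrees are comparable to the size of the set. Their algorithm, RTRExtractor, alternates between deleting edges that lie in few triangles and extracting a cluster around a seed vertex. Their main theorem says that every cluster is RTR, and that the clusters together cover a constant fraction of every RTR set.

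The hardest step is to show that a cluster contains many triangles. It is handled by estimating a sum of square roots of triangle counts, a technique that goes back to Gupta, Roughgarden, and Seshadhri [6]. *Is there a direct structural reason for the clusters to be triangle-rich?*

### 1.1 Our Contributions

**A containment in place of the square-root estimate.** Consider the edges that touch the neighborhood of the seed. We observe that, for a suitable $k$, every $k$-truss among these edges lies inside the cluster. Ordinary edge peeling supplies such a truss with many triangles.

**One lemma for both guarantees.** The same peeling lemma, applied to the uncovered vertices, gives the coverage guarantee. The lemma takes a few lines to prove, and the analysis uses no outside results.

**Running time with plain lists.** The main theorem of [1] states that the algorithm is as fast as triangle listing, up to constant factors. The implementation analyzed there [1, Theorem 5.4] uses dictionaries and a priority queue, and has an additive $O((m+n)\log n)$ term. We use static lists and a stack, and this term disappears.

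## 2 Related Work

Trusses were introduced by Cohen [5], and the facts we need about them are standard. Part (b) of Lemma 5.1 is contained in Observation 2.1 of Burkhardt, Faber, and Harris [4]. Part (a) is the usual charging argument for peeling, as in [6, Claim 7]. The argument that a truss survives cleaning, by considering its first deleted edge, appears in [4, Proposition 4.4] and [3, Claim 3.1]. The stack of deletable edges in our implementation is as in [4].

The scheme of cleaning and extracting is due to Gupta, Roughgarden, and Seshadhri [6], as is the observation that adjacent vertices of a cleaned graph have comparable degrees. Their square-root estimate [6, Lemma 10 and Claim 12] reappears in the spectral decomposition of Basu, Bera, and Seshadhri [2, Lemma 5.4]. It also appears in the recent work of Basu and Seshadhri on overlapping clusters [3, Lemma 3.5].

The closest work is the original analysis in [1]. Our new ingredient is the use of a truss inside a single extraction (Lemma 5.2), which replaces the square-root estimate in [1, Lemma 5.1]. Our coverage proof is the triangle count of [1, Lemma 5.2], recast through the peeling lemma with the constants reworked.

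## 3 The main problem

Let $G$ be a simple graph with $n$ vertices, $m$ edges, and $\Delta$ triangles. The symbol $d_u$ always denotes the degree of $u$ in the input graph $G$. For any graph $F$, we write $e(F)$ and $\operatorname{tri}(F)$ for its numbers of edges and triangles.

**Definition 3.1** ([1]). Let $\alpha\in(0,1]$. A set $S$ of at least three vertices is *$\alpha$-RTR* if $\alpha|S|\le d_u\le |S|/\alpha$ for all $u\in S$, and $\operatorname{tri}(G[S])\ge\alpha\binom{|S|}{3}$.

The following is the main theorem of [1] (Theorem 3.3 there), with explicit constants. The algorithm is stated in §4.

**Theorem 3.2.** *Let $\alpha\in(0,1]$, and run RTRExtractor on $G$ with $\varepsilon=\alpha^2/36$ and $\beta=\varepsilon^8/2$.*

*(i) The output sets are disjoint, and each is $(\varepsilon^{18}/4)$-RTR.*

*(ii) Every $\alpha$-RTR set $S$ has at least $\alpha|S|/6$ vertices in the union of the output sets.*

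*(iii) The algorithm can be implemented with one listing of the triangles of $G$ and $O(n+m+\Delta)$ further time.*

Reading $G$ and writing out its triangles already takes $\Omega(n+m+\Delta)$ time. So by (iii), the total time is within a constant factor of the listing time.

## 4 The Main Ideas Behind the Proof

We first recall the algorithm of [1].

> **RTRExtractor$(G,\varepsilon,\beta)$.** Start with $H=G$ and repeat the following steps.
>
> 1. *Clean.* While some edge $(x,y)$ of $H$ lies in fewer than $\varepsilon(d_x+d_y)$ triangles of $H$, delete it. Then delete the isolated vertices. Stop if $H$ is empty.
> 2. *Seed.* Choose a vertex $v$ of $H$ minimizing $d_v$, and let $N$ be its neighborhood in $H$.
> 3. *Extract.* For a vertex $u$, let $t_u$ count the triangles $\{u,x,y\}$ of $H$ with $x,y\in N$. Output
> $$T=\{v\}\cup N\cup\{u: t_u>\beta d_v^2\},$$
> and delete the vertices of $T$ from $H$.

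Every extraction removes its output from $H$. Hence the algorithm terminates, and its output sets are disjoint.

### 4.1 Challenges in the analysis

Write $d=d_v$ and treat $\varepsilon$ as a constant. It is easy to find $\Omega(d^3)$ triangles with two vertices in $N$. The difficulty is that their third vertices might fail the test in Step 3. There can be on the order of $d^2$ rejected vertices, each allowed up to $\beta d^2$ triangles. The obvious bound on the loss therefore has order $d^4$, which is useless.

We avoid summing over rejected vertices altogether. The triangles in question use only $O(d^2)$ edges. If $k$ is a small multiple of $d$, then peeling away edges that lie in fewer than $k$ of these triangles leaves $\Omega(d^3)$ of them. Every surviving vertex lies in more than $k^2/2$ of them. When $\beta d^2=k^2/2$, this is exactly the test in Step 3.

## 5 Analysis

For real $k>0$, a *$k$-truss* is a graph with no isolated vertices in which every edge lies in at least $k$ triangles. We allow the empty graph.

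**Lemma 5.1.** *Let $k>0$.*

*(a) Every graph $F$ contains a $k$-truss $K$ with $\operatorname{tri}(K)\ge\operatorname{tri}(F)-k\,e(F)$.*

*(b) Every vertex of a $k$-truss has more than $k$ neighbors and lies in more than $k^2/2$ triangles.*

*Proof.* (a) Repeatedly delete an edge that lies in fewer than $k$ remaining triangles, and finally discard isolated vertices. There are at most $e(F)$ deletions, and each destroys fewer than $k$ triangles.

(b) An edge at $u$ and its triangles give $u$ at least $k+1$ neighbors. Each edge at $u$ lies in at least $k$ triangles, and each triangle at $u$ uses two of these edges. ∎

The next lemma gives part (i) of Theorem 3.2.

**Lemma 5.2.** *If $0<\varepsilon\le1$ and $\beta=\varepsilon^8/2$, then every output set $T$ is $(\varepsilon^{18}/4)$-RTR.*

*Proof.* Let $H,v,N$ be as they are just before $T$ is extracted. Put $d=d_v$ and $k=\varepsilon^4d$, so that the test in Step 3 reads $t_u>k^2/2$.

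Since $H$ is clean and $d_v$ is minimum, $H$ is a $2\varepsilon d$-truss. Also, an edge $(x,y)$ of $H$ lies in at least $\varepsilon d_y$ and at most $d_x$ triangles, so
$$d_y\le d_x/\varepsilon. \tag{1}$$

Let $F$ consist of the edges of $H$ with at least one endpoint in $N$. By (1) and $|N|\le d$, we have $e(F)\le d^2/\varepsilon$. Lemma 5.1(b), applied to $v$ in $H$, shows that $N$ spans more than $2\varepsilon^2d^2$ edges of $H$. Each of these lies in at least $2\varepsilon d$ triangles of $H$, all of which belong to $F$. A triangle is counted at most three times, so $\operatorname{tri}(F)\ge\frac43\varepsilon^3d^3$.

*$T$ contains every $k$-truss of $F$.* For $u\notin N$, the number of triangles of $F$ at $u$ is exactly $t_u$. So by Lemma 5.1(b), each vertex of such a truss either lies in $N$ or passes the test. Lemma 5.1(a) now gives
$$\operatorname{tri}(G[T])\ \ge\ \operatorname{tri}(F)-k\,e(F)\ \ge\ \varepsilon^3d^3/3. \tag{2}$$

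*Every vertex of $T$ has more than $k$ neighbors in $F$.* A vertex of $\{v\}\cup N$ keeps all its $H$-edges in $F$, and it has more than $2\varepsilon d\ge k$ of them. Any other vertex of $T$ lies in more than $k^2/2$ triangles of $F$, which requires more than $k$ neighbors. Hence
$$2\varepsilon d\ \le\ |N|\ \le\ |T|\ \le\ 2e(F)/k\ \le\ 2d/\varepsilon^5. \tag{3}$$

By (2) and (3), $T$ has at least three vertices, and its triangle density is at least $6\operatorname{tri}(G[T])/|T|^3\ge\varepsilon^{18}/4$. Every $u\in T$ is within distance two of $v$ in $H$, so $d\le d_u\le d/\varepsilon^2$ by (1). With (3), this gives $\varepsilon^5|T|/2\le d_u\le |T|/(2\varepsilon^3)$, which is within the required range. ∎

For part (ii), we apply Lemma 5.1(a) to the vertices that the algorithm misses.

**Lemma 5.3.** *If $\varepsilon=\alpha^2/36$ and $S$ is $\alpha$-RTR, then the output sets cover at least $\alpha|S|/6$ vertices of $S$.*

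*Proof.* Let $s=|S|$ and $k=2\varepsilon s/\alpha$. Let $U$ be the uncovered part of $S$, and put $c=s-|U|$.

*$G[U]$ contains no nonempty $k$-truss.* Otherwise, since $H$ ends up empty, some edge $(x,y)$ of that truss is the first to be deleted. An extraction cannot delete it, because $x,y\in U$. Cleaning cannot delete it either, because it still lies in at least $k\ge\varepsilon(d_x+d_y)$ triangles.

So $\operatorname{tri}(G[U])\le k\binom s2$ by Lemma 5.1(a). Every other triangle in $S$ uses one of the $c$ covered vertices, and therefore
$$\alpha\binom s3\ \le\ k\binom s2+c\binom{s-1}2 .$$
Dividing by $\binom s3$ and using $s-2\ge s/3$, we get
$$\alpha\ \le\ \frac{9k}{s}+\frac{3c}{s}\ =\ \frac\alpha2+\frac{3c}{s}.$$
Thus $c\ge\alpha s/6$. ∎

### 5.1 The well separated case

This subsection is not needed for Theorem 3.2. It checks that our parameters also give the companion result [1, Theorem 3.5], by a condensed form of the case analysis in [1]. A set $S$ is *$\delta$-well separated* if each edge with an endpoint in $S$ lies in at most $\delta|S|$ triangles whose third vertex is outside $S$.

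**Corollary 5.4.** *Take $\varepsilon,\beta$ as in Theorem 3.2. If $S$ is $\alpha$-RTR and $\delta$-well separated with $\delta\le\alpha\varepsilon^{10}/2$, then a single output set contains at least $\alpha\varepsilon^{10}|S|/2$ vertices of $S$.*

*Proof.* By Lemma 5.3, some output set $T$ contains a vertex $u\in S$. In the notation of Lemma 5.2, some edge of $H$ at $u$ lies in at least $\varepsilon^8d$ triangles with third vertex in $N$. Indeed, if $u\in\{v\}\cup N$, take an edge of $H$ at $v$ that contains $u$. Otherwise, average $2t_u>\varepsilon^8d^2$ over the at most $d$ edges from $u$ to $N$.

Since $d\ge\varepsilon^2d_u\ge\alpha\varepsilon^2|S|$, there are at least $\alpha\varepsilon^{10}|S|$ such third vertices. They all lie in $T$, and at most $\delta|S|$ of them lie outside $S$. ∎

### 5.2 Running time

*Proof of Theorem 3.2(iii).* We work in the word RAM, with vertices numbered $1,\dots,n$. List the triangles, and radix sort their $3\Delta$ sides together with the $m$ edges. This links each triangle to its three edges and gives each edge a list of its triangles. Also bucket sort the vertices by $d_v$. Apart from the listing, this takes $O(n+m+\Delta)$ time. The lists never change, and deleted objects are simply marked dead.

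*Cleaning.* Each edge stores its number of live triangles. It is pushed on a stack the first time this number is below its fixed threshold, possibly at the start. Whenever an edge is deleted, in Step 1 or Step 3, we scan its list, kill its live triangles, and decrement the counts of their other edges. To clean, pop the stack until it is empty, deleting each popped edge that is still live.

*Seeds.* The keys $d_v$ are fixed, and a vertex with no live edge never regains one. So one pass through the sorted vertices finds all the seeds. After each cleaning, advance to the next vertex whose adjacency list contains a live edge.

*Extraction.* Mark $N$, and scan its adjacency lists to find the live edges inside $N$. For each such edge and each live triangle on it, increment the counter $t_u$ of the third vertex. Test and reset only the counters that were touched. Then scan the adjacency lists of $T$ and delete their live edges. Every list scanned here belongs to a vertex or an edge that this same extraction deletes.

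Thus each adjacency list and each triangle list is scanned $O(1)$ times in the whole run. Their total length is $2m+3\Delta$, which gives the bound. ∎

## 6 Conclusion and Future Directions

Both guarantees of RTRExtractor are statements about trusses. An extraction contains every $k$-truss among the edges touching $N$, and the uncovered part of an RTR set contains no nonempty $k$-truss, each for a suitable $k$. We leave two questions.

- *Exponents:* We chose the constants to keep the proof short. What is the best dependence of the output density on $\alpha$?
- *Weights:* Can a weighted form of Lemma 5.1 similarly shorten the analysis of the spectral decomposition in [2]?

## References

[1] S. Basu, D. Paul-Pena, K. Qian, C. Seshadhri, E. W. Huang, and K. Subbian. Covering a graph with dense subgraph families, via triangle-rich sets. arXiv:2407.16850, 2024.

[2] S. Basu, S. K. Bera, and C. Seshadhri. Spectral triadic decompositions of real-world networks. arXiv:2211.06352.

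[3] S. Basu and C. Seshadhri. Finding many overlapping dense subgraphs using triadic cohorts. arXiv:2609.04890, 2026.

[4] P. Burkhardt, V. Faber, and D. G. Harris. Bounds and algorithms for graph trusses. *Journal of Graph Algorithms and Applications* 24(3):191–214, 2020. Numbering follows arXiv:1806.05523.

[5] J. Cohen. Trusses: Cohesive subgraphs for social network analysis. Technical report, National Security Agency, 2008.

[6] R. Gupta, T. Roughgarden, and C. Seshadhri. Decompositions of triangle-dense graphs. *Innovations in Theoretical Computer Science*, 2014. Numbering follows arXiv:1309.7440.
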